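# Sketching for Nonlinear Estimation: Minimax Rates and Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random projection such as CountSketch replaces $n$ observations by $m$ linear combinations of them, and linear estimators computed from it converge at rate $m^{-1/2}$. This paper determines what can be achieved for other parameters, by any estimator. There are three results. First, a random projection is worth $k_n=\log n/\log(n/m)$ moments. In any model for bounded data with a minorization condition, the minimax error of any parameter is governed by its identified set given that many moments. Second, the minimax error is of order $1/k_n$ for quantile regression and the maximum score model, and it is $\exp\{-(2+o(1))k_n\log k_n\}$ for logit. None of these models can be estimated consistently if $m\le n^{1-a}$ for some $a>0$. Third, at the $m^{-1/2}$ scale the sketch of a smooth population is locally equivalent to a Gaussian sample of size $m$. A parameter has a finite efficiency bound only if its influence function is quadratic, and sketched two-stage least squares is efficient under arbitrary heteroskedasticity.

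Keywords: sketching, countsketch, nonlinear estimation, partial identification, semiparametric efficiency

## 1 Introduction

Random projections are a standard way to reduce a large data set to a manageable size. The distribution of least squares estimators computed from the resulting sketch is now well understood; see Ahfock et al. (2021) and Wang et al. (2024). Lee and Ng (2020, 2022) treat two-stage least squares (2SLS). For the model $y_i=X_i^T\beta_0+e_i$ with $\mathbb E(Z_ie_i)=0$, they show that the estimator based on CountSketch converges at rate $m^{-1/2}$, with asymptotic variance

$$V_0=\mathbb E(e_i^2)\left[\mathbb E(X_iZ_i^T)\,[\mathbb E(Z_iZ_i^T)]^{-1}\,\mathbb E(Z_iX_i^T)\right]^{-1}\tag{1}$$

even if the errors are heteroskedastic. Lee and Ng (2020) close by asking about nonlinear estimators, and name the generalized method of moments, logit, quantile regression and maximum score.

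This paper answers that question by studying the information in the sketch, so that the conclusions cover every estimator. The answer depends on a single number,

$$k_n:=\frac{\log n}{\log(n/m)}.\tag{2}$$

We establish three results. First, the sketch reveals the moments of the data up to order about $k_n$, and it cannot distinguish two populations that share those moments. Sketching therefore turns a point identified model into a partially identified one. Second, we use this to find the minimax rates for logit, quantile regression and the maximum score model. Third, we derive the local likelihood of a general random projection. It yields an efficiency bound for every smooth parameter, and shows that no regular estimator improves on (1).

The closest earlier work is Fan et al. (2026). They estimate the distribution of scalar i.i.d. coefficients in a high-dimensional linear model by a triangular method of moments. In our notation, they show that $m=n^{1-o(1)}$ is the sample complexity of recovering that distribution. The estimator in Theorem 2 uses the same triangular idea. Duval (2014) uses moment matching to show that a compound Poisson process cannot be recovered from widely spaced increments, which resemble the rows of a countsketch. Duval and Hoffmann (2011) find a Gaussian local limit in a parametric version of that problem.

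To show that an unrestricted distribution cannot be recovered, one convenient pair of populations is enough. The parameter of a given model might still be estimable, and to decide this one must handle whichever pairs the model offers. Theorem 1 does so. It applies to any two bounded multivariate populations with a uniform component, to any sketching matrix and to any number of matched moments. With two matched moments it is of order $m^2/n$, the order obtained by Bubeck and Ganguly (2018) for the relative entropy from a projected sample to the Gaussian law.

Several tools are borrowed. Splitting off a smooth component is used as in Bally and Caramellino (2016). The modulus of continuity is due to Donoho and Liu (1991). The link between moment matching and polynomial approximation appears in Lepski et al. (1999) and Kong and Valiant (2017). The regularity conditions in Section 5 are those of Johnson and Barron (2004).

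Section 2 describes the sketches, and Section 3 gives the general results on moments. Section 4 treats the three nonlinear models. Section 5 is on efficiency, and Section 6 draws the implications for the sketch size. Section 7 concludes. All proofs are in Appendix A.

### 1.1 Notation

For a vector, matrix or tensor, $\|\cdot\|$ is the square root of the sum of squared entries, and $\langle\cdot,\cdot\rangle$ is the associated inner product or contraction. For a random quantity, $\|h\|_2^2=\mathbb E\|h\|^2$. The tensor of $r$-th derivatives is $\nabla^r$. We write $\mathrm{TV}$ for total variation distance, $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the vector of $n$ ones. Moments up to order $k$ include all mixed moments. The positive constants $c$ and $C$ may change from line to line and never depend on $n$, $m$, $k$ or the sketching matrix. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for large $n$.

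## 2 Sketches and Their Leverage

Let $W$ be the $n\times d$ data matrix, with i.i.d. rows $W_i^T$ drawn from $P$. The dimension $d$ is fixed. The researcher observes an $m\times n$ matrix $\Pi$ and the sketch $\Pi W$. The sketched intercept $\Pi\mathbf 1$ is thus always available.

Row operations on $\Pi$ do not change what is observed. We therefore delete redundant rows and normalize $\Pi\Pi^T=I_m$. Let $\pi_i$ be the $i$-th column of $\Pi$ and let $H=\Pi^T\Pi$ be the projection on its row space. Define the leverages $\ell_i=H_{ii}$ and $\ell=\max_i\ell_i$. Then

$$\sum_jH_{ij}^2=\ell_i,\qquad \sum_i\ell_i=m\le n\ell,\qquad |H_{ij}|\le\ell.\tag{3}$$

Random sampling has $\ell=1$. Random projections are at the other extreme.

**Assumption 1 (Random projection).** (i) $\Pi$ is independent of the data, and its distribution is unchanged when any of its columns changes sign. (ii) With probability approaching one, $\Pi$ has rank $m$ and $\ell\le(m/n)^{1-o(1)}$. (iii) $\log(n/m)/\log\log n\to\infty$.

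Part (iii) says that the compression factor exceeds every power of $\log n$. Given (iii), the usual schemes satisfy (i) and (ii). CountSketch (Clarkson and Woodruff, 2017) adds each observation, with a random sign, to one of $m$ randomly chosen rows. Its $\ell_i$ is the reciprocal of the number of observations in the row of $i$, so $\ell\le2m/n$ with probability at least $1-me^{-n/(8m)}$. The randomized Hadamard transform, subsampled without replacement, has $\ell=m/n$. A Gaussian sketch has $\ell\le C(m+\log n)/n$ with probability approaching one.

## 3 Information in a Sketch

Call a distribution on $[-1,1]^d$ *$\varepsilon$-minorized* if it is at least $\varepsilon$ times the uniform distribution on some cube of side $\varepsilon$. The remaining mass is unrestricted. Some such condition is needed, because one real linear combination can encode an entire discrete data set.

**Theorem 1.** *Let $U$ and $U'$ be $n\times d$ matrices with independent rows in $[-1,1]^d$. Suppose that, for each $i$, the distributions of $U_i$ and $U_i'$ are $\varepsilon$-minorized and have the same moments up to order $k\ge1$. Then, for every nonrandom $\Pi$,*

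$$\mathrm{TV}^2(\Pi U,\Pi U')\le n\,(Ck^2\ell)^k,$$

*where $C$ depends only on $d$ and $\varepsilon$.*

Replacing the observations one at a time, as in Lindeberg's method, would give a squared distance of order $n^2\ell^{k+1}$. That bound needs about twice as many matched moments. The next theorem shows that the number of moments needed in Theorem 1 is the right one.

**Theorem 2.** *Let $\Pi$ have rank $m$ and satisfy Assumption 1(i), and let $k\ge1$. There are estimators of the moments up to order $k$, computed from $(\Pi,\Pi W)$, with the following property. For every $P$ on $[-1,1]^d$, with probability at least $4/5$, all their squared errors are at most*

$$\frac{(Ck)^{Ck}}{n\,(m/n)^k},$$

*where $C$ depends only on $d$.*

For a random projection, both bounds turn on $n(m/n)^k$, which equals one at $k=k_n$. We now apply them to a general model, allowing for dummy variables and binary outcomes.

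**Assumption 2.** $\mathcal M$ is a set of distributions of $W_i=(D_i,U_i)\in[-1,1]^d$. The vector $D_i$, which may be absent, takes values in a fixed set of $\nu$ points. For some $\varepsilon>0$, the conditional distributions of $U_i$ given $D_i$ are $\varepsilon$-minorized under every $P\in\mathcal M$.

Let $\theta:\mathcal M\to\mathbb R^p$ be any parameter. Its minimax error $\mathcal R_n$ is the infimum of the $r$ for which some estimator $\hat\theta(\Pi,\Pi W)$ satisfies

$$\sup_{P\in\mathcal M}\mathbb P\big(\|\hat\theta-\theta(P)\|>r\big)\le1/4.$$

Define

$$\omega(k,z):=\sup\big\{\|\theta(P)-\theta(Q)\|:\ P,Q\in\mathcal M,\ \text{moments up to order }k\text{ differ by at most }z\big\}.$$

Thus $\omega(k,0)$ is the largest diameter of the identified set for $\theta$ when only the moments up to order $k$ are known.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For every $\eta\in(0,1)$ and all large $n$,*

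$$\tfrac12\,\omega\big(\lceil(1+\eta)k_n\rceil+\nu,\ 0\big)\ \le\ \mathcal R_n\ \le\ \omega\big(\lfloor(1-\eta)k_n\rfloor,\ n^{-\eta/3}\big).$$

Theorem 3 needs no convexity of the model and no smoothness of the parameter. It is also the same for all random projections. A dense Gaussian sketch retains asymptotically as many moments as CountSketch, and no more.

The simplest method of moments problem illustrates its use. Let $\theta=\mathbb E\psi(W_i)$ with $\psi$ continuous, and let $\mathcal M$ contain all $\varepsilon$-minorized distributions. Let $E_k(\psi)$ be the error of the best uniform approximation of $\psi$ by polynomials of degree $k$. By Hahn–Banach duality, $\omega(k,0)$ lies between $2(1-\varepsilon)E_k(\psi)$ and $2E_k(\psi)$. If $m\le n^{1-a}$, then $k_n$ is bounded, and consistency requires $\psi$ to be a polynomial.

## 4 Logit, Quantile Regression and Maximum Score

Let $W_i=(y_i,x_i)$ and $X_i=(1,x_i^T)^T\in\mathbb R^p$, with $p\ge2$. Fix $\tau\in(0,1)$ and a sufficiently large constant $L$. In each model below, $x_i$ has an unknown density between $1/L$ and $L$ on $[-1,1]^{p-1}$, and the parameter is $\beta$, with $\|\beta\|\le L$.

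- *Logit.* $y_i\in\{0,1\}$ and $\mathbb P(y_i=1\mid x_i)=\Lambda(X_i^T\beta)$, where $\Lambda(t)=e^t/(1+e^t)$.
- *Quantile regression.* $y_i\in[-1,1]$ and $\mathbb P(y_i\le X_i^T\beta\mid x_i)=\tau$. The conditional density of $y_i$ is at most $L$, and it is at least $1/L$ within distance $1/L$ of $X_i^T\beta$.
- *Maximum score.* $y_i\in\{0,1\}$, and $\{2\mathbb P(y_i=1\mid x_i)-1\}/(X_i^T\beta)$ lies in $[1/L,L]$. The slope vector has norm one and the intercept lies in $[-1/2,1/2]$.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) For quantile regression and for the maximum score model,*
$$\mathcal R_n\asymp\frac1{k_n}=\frac{\log(n/m)}{\log n}.$$

*(ii) For logit, $\mathcal R_n$ is bounded away from zero if $k_n$ is bounded. If $k_n\to\infty$,*
$$\mathcal R_n=\exp\{-(2+o(1))\,k_n\log k_n\}.$$

All three models are correctly specified, and a uniform subsample of size $m$ would estimate them at rate $m^{-1/2}$ or $m^{-1/3}$. After a random projection, uniform consistency holds if and only if $m=n^{1-o(1)}$. Even then the error is larger than every negative power of $n$. The familiar gap between quantile regression and maximum score disappears.

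The negative conclusion needs nothing about the sketch except its leverage.

**Corollary 1.** *Let $\Pi$ be independent of the data, with $\mathbb P(\ell\le n^{-a})\to1$ for some $a>0$. Each of the three models contains two fixed distributions, with different values of $\beta$, under which the total variation distance between the laws of $(\Pi,\Pi W)$ tends to zero. Hence no consistent estimator exists.*

The linear sketch designed for logistic regression by Munteanu et al. (2021) contains a uniform subsample. By Corollary 1, something of this kind is unavoidable: some observations must have leverage $n^{-o(1)}$.

## 5 Efficiency of Sketched 2SLS Estimators

We now ask what can be estimated at rate $m^{-1/2}$, and how well. Theorem 1 does not settle this. When $m$ is large, the sketch reveals many higher moments, and an estimator might exploit them. In this section the data need not be bounded.

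**Assumption 3.** (i) $P$ satisfies a Poincaré inequality: $\mathrm{Var}\,\phi(W_i)\le C\,\mathbb E\|\nabla\phi(W_i)\|^2$ for smooth $\phi$. (ii) $P$ has a density with finite Fisher information, so that $\mathbb E\nabla\phi(W_i)=\mathbb E[\rho(W_i)\phi(W_i)]$ for some $\rho\in L^2(P)$ and all smooth compactly supported $\phi$. (iii) Assumption 1(i) holds, $m\to\infty$, $\ell\to_p0$, and $\Pi$ has rank $m$ with probability approaching one.

Since $\Pi\mathbf 1$ is known, we may choose coordinates in which $P$ has mean zero and covariance $I_d$. Let $\mathcal G$ consist of the smooth compactly supported functions, each centered by its mean under $P$. For $g\in\mathcal G$, define

$$a_g=\mathbb E[g(W_i)W_i],\qquad B_g=\mathbb E[g(W_i)W_iW_i^T],\qquad \|g\|_*^2=\|a_g\|^2+\tfrac12\|B_g\|^2,$$

$$T_n(g)=m^{-1/2}\Big\{a_g^TW^TH\mathbf 1+\tfrac12\big\langle B_g,\ W^THW-mI_d\big\rangle\Big\}.$$

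Note that $T_n(g)$ is a function of $(\Pi,\Pi W)$.

**Theorem 5.** *Let Assumption 3 hold. Let $dP_n=(1+m^{-1/2}g_n)\,dP$, where $g_n\to g$ in a finite-dimensional subspace of $\mathcal G$. Under $P$, the log likelihood ratio of $(\Pi,\Pi W)$ for $P_n$ against $P$ equals*

$$T_n(g)-\tfrac12\|g\|_*^2+o_p(1),\qquad\text{and}\qquad T_n(g)\to_dN(0,\|g\|_*^2).$$

This is the local likelihood of $m$ independent normal vectors with unknown mean and covariance. It holds however slowly $\ell$ tends to zero, and the rows of the sketch need not be independent.

As usual, an estimator is *regular* if $m^{1/2}\{\hat\theta-\theta(P_n)\}$ has the same limit distribution under all such sequences $P_n$ in the model.

**Corollary 2.** *Let Assumption 3 hold. Suppose that a scalar parameter has influence function $\psi\in L^2(P)$ with mean zero, so that $m^{1/2}\{\theta(P_n)-\theta(P)\}\to\mathbb E(g\psi)$ for every $g\in\mathcal G$. If $\psi$ is not almost surely a polynomial of degree at most two, there is no regular estimator. If it is such a polynomial, the limit distribution of every regular estimator is a convolution of $N(0,v)$ with some distribution. Here $v$ is the variance of $\psi$ under the normal distribution with the same mean and covariance as $P$.*

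For the instrumental variables model, let $X_i$ and $Z_i$ both contain a constant, and let $W_i$ collect the distinct nonconstant variables in $(y_i,X_i,Z_i)$. Assume that $V_0$ in (1) is well defined and positive definite.

**Corollary 3.** *Let Assumption 3 hold. In the model $\mathbb E[Z_i(y_i-X_i^T\beta_0)]=0$, the limit distribution of every regular estimator based on $(\Pi,\Pi W)$ is a convolution of $N(0,V_0)$ with some distribution. The 2SLS estimator computed from the normalized sketch is regular, with limit $N(0,V_0)$.*

For CountSketch, normalization divides each row by the square root of the number of observations in it. The unnormalized estimator has the same limit, by Theorem 3 and Section 5.1 of Lee and Ng (2020).

In the full sample, 2SLS is generally inefficient under heteroskedasticity, and optimal weighting of the moments improves on it. After a random projection that gain cannot be recovered by any regular estimator.

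## 6 The Choice of $m$

For 2SLS, a target error $\delta$ calls for $m$ of order $\delta^{-2}$, whatever the value of $n$. Corollary 3 shows that sketch size rules based on $V_0$, such as those of Lee and Ng (2020), cannot be improved by changing the estimator.

For nonlinear models the required size grows with $n$. By (2), retaining $k$ moments takes $m=n^{1-1/k}$. Within the range of Assumption 1, Theorem 4 shows that error $\delta$ is attained, and is only attained, once $m$ reaches the following size.

| Model | Sketch size |
|---|---|
| Quantile regression, maximum score | $n^{1-\Theta(\delta)}$ |
| Logit, as $\delta\to0$ | $n^{1-(2+o(1))\log\log(1/\delta)/\log(1/\delta)}$ |

To convey the magnitudes, the schooling application of Lee and Ng (2020) has $n=247{,}199$. Its sketch sizes of $16{,}000$ and $61{,}110$ correspond to $k_n=4.5$ and $k_n=8.9$. These figures are only indicative, since the theory is asymptotic. They suggest that a sketch stored or released for general use should be accompanied by a subsample.

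## 7 Extensions and Future Research

We have characterized the parameters that survive a random projection, obtained minimax rates for three nonlinear models, and derived the efficiency bound at the $m^{-1/2}$ scale.

The results have limits. The dimension is fixed. Sections 3 and 4 require bounded data, and Section 5 excludes discrete variables other than the intercept. Theorems 1 and 2 hold for all $m$, but we have not matched them when $n/m$ is only a power of $\log n$. The estimators behind Theorems 2 to 4 show what is attainable and are not designed to be fast. Finally, the results concern linear sketches of the raw variables. They do not restrict methods that transform each observation, for a model chosen in advance, before sketching.

## A Proofs

We identify the sketch with the vector $Y=\sum_i\pi_i\otimes W_i\in\mathbb R^m\otimes\mathbb R^d$, and we reorder tensor factors without comment.

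### A.1 Two Lemmas

For a function $h$ of independent vectors $\xi_1,\dots,\xi_n$, let $\mathbb E_i$ integrate out $\xi_i$, and let $\partial_i$ be the gradient in $\xi_i$. The Hoeffding components

$$h_S=\prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,h,\qquad S\subset[n],$$

satisfy $\sum_S\|h_S\|_2^2=\|h\|_2^2$. The first lemma bounds derivatives of every order using only first-order Fisher information.

**Lemma 1.** *Suppose that $\mathbb E\nabla\phi(\xi_i)=\mathbb E[\rho_i(\xi_i)\phi(\xi_i)]$ for bounded smooth $\phi$ with bounded gradient, and that $\mathbb E\rho_i\rho_i^T\preceq JI_d$. Let $f=F(\Pi\xi)$, where $F$ and its derivatives are bounded and the row space of $\Pi$ has maximal leverage $\ell$. If $r(r+2s)\ell\le1$, then*

$$\sum_{|S|=s}\|(\nabla^rf)_S\|_2^2\le2J^r\frac{(r+s)!}{s!}\,\|f\|_2^2.$$

*Proof.* Let $T=(\nabla^rf)_S$, with blocks $T_j\in(\mathbb R^d)^{\otimes r}$ indexed by $j\in[n]^r$. Since $f$ depends only on $\Pi\xi$, applying $H$ to any one index leaves $T$ unchanged. By (3) and the Cauchy–Schwarz inequality,

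$$v_i=\sum_{i'}H_{ii'}v_{i'}\quad\Longrightarrow\quad\|v_i\|^2\le\ell_i\sum_{i'}\|v_{i'}\|^2.\tag{4}$$

Hence the blocks with $j_1\in S$ carry at most a fraction $s\ell$ of $\|T\|^2$. Fixing $j_1$ and applying (4) to the second index shows that the blocks with $j_1=j_2$ carry at most a fraction $\ell$. The same holds in the other positions. The blocks whose indices are distinct and outside $S$ therefore carry a fraction of at least $1-rs\ell-r^2\ell/2\ge1/2$.

For such a block, integration by parts and $\mathbb E\rho_i=0$ give

$$T_j=\mathbb E_{j_1}\cdots\mathbb E_{j_r}\big[\rho_{j_1}\otimes\cdots\otimes\rho_{j_r}\,f_{S\cup j}\big].$$

Each map $u\mapsto\mathbb E(\rho_iu)$ from $L^2$ to $\mathbb R^d$ has norm at most $J^{1/2}$, so their tensor product has norm at most $J^{r/2}$. Thus $\|T_j\|_2^2\le J^r\|f_{S\cup j}\|_2^2$. Each set of size $r+s$ arises from $(r+s)!/s!$ pairs $(S,j)$, and summing gives the result. ∎

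For a bounded random vector $U$, define its Appell polynomials $A_r(u)$, which are symmetric tensors of order $r$, by

$$\frac{e^{\langle v,u\rangle}}{\mathbb Ee^{\langle v,U\rangle}}=\sum_{r\ge0}\langle A_r(u),v^{\otimes r}\rangle.\tag{5}$$

Let $b=2\sqrt d$ be the diameter of $[-1,1]^d$.

**Lemma 2.** *Let $U\in[-1,1]^d$. Then $\mathbb EA_r(U)=0$ for $r\ge1$. On $[-1,1]^d$ we have $\|A_r(u)\|\le b^r$ and, for smooth $\phi$,*

$$\Big|\phi(u)-\sum_{r<R}\langle\mathbb E\nabla^r\phi(U),A_r(u)\rangle\Big|\le b^R\sup\|\nabla^R\phi\|.$$

*Proof.* Differentiate (5) in $u$ and take expectations. For symmetric $a$, this shows that $\mathbb E\nabla^j\langle a,A_r(U)\rangle$ equals $a$ if $j=r$ and is zero otherwise.

If $\mathbb E\nabla^jh(U)=0$, then on the cube

$$\|\nabla^jh(u)\|=\|\mathbb E[\nabla^jh(u)-\nabla^jh(U)]\|\le b\sup\|\nabla^{j+1}h\|.$$

Apply this for $j<r$ to $h=\langle a,A_r\rangle$, whose $r$-th derivative is $a$. This gives the first bound. Apply it for $j<R$ to the remainder in the display, which gives the second. ∎

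### A.2 Proof of Theorem 1

Let $C_0$ denote the constant in the theorem, to be chosen large. The constants $C$ below do not depend on it. We may assume $n(C_0k^2\ell)^k\le1$, so that $k^2\ell\le1/C_0$.

*Step 1: a common smooth component.* Let $P_i$ and $Q_i$ be the distributions of $U_i$ and $U_i'$. On a cube of side $\varepsilon$, the product of squared cosine densities is at most $2^d$ times the uniform density. Its Fisher information is $JI_d$ with $J=4\pi^2/\varepsilon^2$. So $P_i$ and $(P_i+Q_i)/2$ both dominate $\alpha=2^{-d-1}\varepsilon$ times one such distribution, and so do $Q_i$ and $(P_i+Q_i)/2$. By the triangle inequality, at the cost of a factor of two we may assume that

$$P_i=\alpha\gamma_i+(1-\alpha)P_i',\qquad Q_i=\alpha\gamma_i+(1-\alpha)Q_i'.$$

Here $\gamma_i$ has Fisher information $JI_d$, and $P_i'$ and $Q_i'$ have the same moments up to order $k$.

Let $S$ be the set of observations drawn from the first component, and let $\Pi_S$ consist of the corresponding columns. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). It states that a sum of independent positive semidefinite $m\times m$ matrices of norm at most $\ell$, with mean $\alpha I_m$, has an eigenvalue below $\alpha/2$ with probability at most $me^{-\alpha/(8\ell)}$. Since $e^{-z}\le k!/z^k$, it follows that

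$$\Pi_S\Pi_S^T\succeq(\alpha/2)I_m\tag{6}$$

except with probability $n(Ck\ell)^k$. Fix a set $S$ satisfying (6).

*Step 2: smoothing.* Let $F$ be smooth and compactly supported with $|F|\le1$. Such functions determine total variation distance. Put

$$G(y)=\mathbb EF\Big(y+\sum_{i\in S}\pi_i\otimes\xi_i\Big),\qquad \xi_i\sim\gamma_i.$$

By (6), the row space of $\Pi_S$ has leverage at most $2\ell/\alpha$. The expected $r$-th derivative of the integrand in $\xi$ is $(\Pi_S^T\otimes I_d)^{\otimes r}\nabla^rG(y)$. Its squared norm is at least $(\alpha/2)^r\|\nabla^rG(y)\|^2$. Lemma 1 with $s=0$ therefore gives

$$\sup_y\|\nabla^rG(y)\|^2\le2\,r!\,(2J/\alpha)^r\le(Ck)^r,\qquad1\le r\le2k.\tag{7}$$

*Step 3: interpolation.* Let $Y_t=\sum_{i\notin S}\pi_i\otimes U_i^t$, with independent $U_i^t\sim(1-t)P_i'+tQ_i'$. Let $\phi_i(u)$ be the expectation of $G(Y_t)$ when $U_i^t$ is replaced by $u$. Then

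$$\frac{d}{dt}\mathbb EG(Y_t)=\sum_{i\notin S}\int\phi_i\,d(Q_i'-P_i').$$

Expand $\phi_i$ by Lemma 2 with $R=2k$, using the Appell polynomials $A_{ir}$ of $U_i^t$. Since $\|\nabla^{2k}\phi_i\|\le\ell^k\sup\|\nabla^{2k}G\|$, the remainders contribute at most $n(Ck\ell)^k$ in total.

Put $c_{ir}=\int A_{ir}\,d(Q_i'-P_i')$. Then $c_{ir}=0$ for $r\le k$, and $\|c_{ir}\|\le2b^r$. The tensor $\mathbb E\nabla^r\phi_i(U_i^t)$ is the contraction of $\pi_i^{\otimes r}$ with $\mathbb E\nabla^rG(Y_t)$, and the latter does not depend on $i$. So the terms of order $r$ add up to

$$\Big\langle\sum_{i\notin S}\pi_i^{\otimes r}\otimes c_{ir},\ \mathbb E\nabla^rG(Y_t)\Big\rangle.$$

By (3),

$$\Big\|\sum_{i\notin S}\pi_i^{\otimes r}\otimes c_{ir}\Big\|^2=\sum_{i,j\notin S}H_{ij}^r\langle c_{ir},c_{jr}\rangle\le4b^{2r}\ell^{r-2}m\le4b^{2r}n\ell^{r-1}.$$

With (7), the terms with $k<r<2k$ contribute at most $\sum_r\{n(Ck)^r\ell^{r-1}\}^{1/2}$. This is at most $\{n(Ck\ell)^k\}^{1/2}$ after enlarging $C$.

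Integrating over $t$ and averaging over $S$ gives

$$\mathrm{TV}(\Pi U,\Pi U')\le\{n(Ck\ell)^k\}^{1/2}+n(Ck\ell)^k.$$

For $C_0$ large, the right-hand side is at most $\{n(C_0k^2\ell)^k\}^{1/2}$. ∎

### A.3 Proof of Theorem 2

Let $N=n(m/n)^k$. We may assume $N\ge80k$, as the claim is otherwise trivial. Define

$$M_r=\sum_i\pi_i^{\otimes r},\qquad N_r=\|M_r\|^2=\sum_{i,j}H_{ij}^r,\qquad L_r=\sum_i\ell_i^r.$$

Jensen's inequality gives $L_r\ge N$ for $r\le k$. For even $r$, $N_r\ge L_r$. For odd $r$, multiply the columns of $\Pi$ by independent random signs. Over these signs,

$$\mathbb EN_r=L_r,\qquad\mathrm{Var}\,N_r\le2\sum_{i,j}H_{ij}^{2r}\le2L_r.\tag{8}$$

So with probability at least $1-8k/N\ge9/10$, we have $N_r\ge N/2$ for all $r\le k$. Fix such a $\Pi$.

*Step 1: a variance bound.* Let $A_s^Y$ be the Appell polynomial of $Y$, evaluated at $Y$. We claim that, for every nonrandom tensor $T$,

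$$\|\langle T,A_s^Y\rangle\|_2^2\le(2b^2)^s\|T\|^2.\tag{9}$$

By (5), $\langle T,A_s^Y\rangle=\langle T',A_s^W\rangle$, where $A_s^W$ is the Appell polynomial of the stacked data and $T'=(\Pi^T\otimes I_d)^{\otimes s}T$. The tensor $T'$ has the same norm as $T$.

The generating function factors over observations. Hence, if $i$ occurs $s_i$ times in $j\in[n]^s$, block $j$ of $A_s^W$ is

$$\frac{\prod_is_i!}{s!}\bigotimes_iA_{s_i}(W_i).$$

Blocks involving different sets of observations are orthogonal in $L^2$. By Lemma 2, the blocks with given multiplicities $(s_i)$ have total squared norm at most $b^{2s}$. A given set of observations admits at most $2^s$ choices of multiplicities. Applying the Cauchy–Schwarz inequality within each set proves (9).

*Step 2: the estimator.* Let $\kappa_r$ be the $r$-th cumulant tensor of $P$, so that $Y$ has cumulants $M_r\otimes\kappa_r$. Given $\hat\kappa_1,\dots,\hat\kappa_{r-1}$, let $R_r$ be the symmetric tensor for which $\langle R_r,v^{\otimes r}\rangle$ is the part of degree $r$ of

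$$\exp\Big\{\langle v,Y\rangle-\sum_{j<r}\langle M_j\otimes\hat\kappa_j,v^{\otimes j}\rangle/j!\Big\}.$$

Set $\hat\kappa_r=r!\,\langle M_r,R_r\rangle/N_r$, contracting over the $\mathbb R^m$ indices.

Write $\Delta_j=M_j\otimes(\kappa_j-\hat\kappa_j)/j!$. Multiplying and dividing the last display by $\mathbb Ee^{\langle v,Y\rangle}$ gives

$$R_r-\frac{M_r\otimes\kappa_r}{r!}=\sum\frac1{l!}\,\mathrm{Sym}\big(A_s^Y\otimes\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_l}\big).$$

The sum is over $s,l\ge0$ and $1\le j_1,\dots,j_l<r$ with $s+j_1+\dots+j_l=r$. Every term has $2s+l\ge2$.

Contracting with $M_r/\|M_r\|$ yields

$$\|\Delta_r\|\le\sum\zeta_{s,j}\,\|\Delta_{j_1}\|\cdots\|\Delta_{j_l}\|,\qquad\zeta_{s,j}=\|\langle T_{s,j},A_s^Y\rangle\|.\tag{10}$$

Here $T_{s,j}\in(\mathbb R^m)^{\otimes s}$ is the contraction of $M_r/\|M_r\|$ with $\bigotimes_aM_{j_a}/\|M_{j_a}\|$. It is nonrandom and has norm at most one. Applying (9) to each of the $d^s$ entries gives $\mathbb E\zeta_{s,j}\le C^s$.

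*Step 3: induction.* For $K\ge Ck$, let $\Xi_r=\sum\zeta_{s,j}K^{1-2s-l}$, summed over the same terms as in (10). There are at most $k^l$ terms with given $(s,l)$. Hence

$$\mathbb E\,\Xi_r\le K\sum_{2s+l\ge2}C^sk^lK^{-2s-l}\le Ck^2/K.$$

Take $K$ to be a large multiple of $k^3$. By Markov's inequality, $\Xi_r\le1$ for all $r\le k$ with probability at least $9/10$. On this event, if $\|\Delta_j\|\le K^{2j-1}$ for all $j<r$, then (10) gives $\|\Delta_r\|\le K^{2r-1}\Xi_r\le K^{2r-1}$. By induction,

$$\|\hat\kappa_r-\kappa_r\|\le z:=k!\,K^{2k}(2/N)^{1/2},\qquad r\le k.$$

*Step 4: moments.* A moment of order $r\le k$ is a sum of at most $k^k$ products of cumulant entries whose orders add to $r$. The entries of $\kappa_j$ are at most $k^{2j}$ in absolute value. If $z\le1$, substituting the $\hat\kappa_j$ gives errors of at most $(Ck)^{Ck}z$. If $z>1$, estimate all moments by zero. ∎

### A.4 Proof of Theorem 3

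By Assumption 1(iii), every $k=O(k_n)$ satisfies $Ck^2=(n/m)^{o(1)}$ and $(Ck)^{Ck}=n^{o(1)}$.

For the lower bound, let $k=\lceil(1+\eta)k_n\rceil$, and let $P,Q\in\mathcal M$ have the same moments up to order $k+\nu$. On a set of $\nu$ points, the indicator of each point is a polynomial of degree less than $\nu$. So $P$ and $Q$ give the same distribution to $D_i$, and the same conditional moments up to order $k$ to $U_i$.

Condition on $\Pi$ and $D_1,\dots,D_n$. On the event in Assumption 1(ii), Theorem 1 bounds the squared distance between the two sketches by

$$n(m/n)^{k(1-o(1))}\le n^{-\eta+o(1)}.$$

The distance between the two laws of $(\Pi,\Pi W)$ thus tends to zero, uniformly in $P$ and $Q$. An estimator meeting the definition of $\mathcal R_n$ with $r<\|\theta(P)-\theta(Q)\|/2$ would force that distance to be at least $1/2$.

For the upper bound, let $k=\lfloor(1-\eta)k_n\rfloor$, so that $n(m/n)^k\ge n^\eta$. The case $k=0$ is trivial. Apply Theorem 2 conditionally on $\Pi$ having rank $m$, and round the estimates to a fine finite grid. For large $n$, with probability at least $3/4$, they are all within $n^{-\eta/3}/2$ of the true moments. Report $\theta(Q)$ for any $Q\in\mathcal M$ whose moments are this close to the estimates. On that event such a $Q$ exists, and the error is at most $\omega(k,n^{-\eta/3})$. ∎

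### A.5 Proofs of Theorem 4 and Corollary 1

All three models satisfy Assumption 2. For quantile regression take $U_i=(y_i,x_i)$, whose density is bounded below near the regression plane. For the binary models take $D_i=y_i$ and $U_i=x_i$. The density of $x_i$ given $y_i$ is bounded below on the whole cube for logit, and on one side of the hyperplane $X^T\beta=0$ for maximum score.

We use three elementary facts.

(a) The absolute coefficients of a polynomial of degree $k$ that is bounded by $C$ on the cube sum to at most $C^k$, as a Chebyshev expansion shows. If moments up to order $k$ differ by at most $z$, its expectations therefore differ by at most $C^kz$.

(b) On any fixed interval $[-T,T]$ there is a polynomial $s_k$ of degree less than $k$ with $|s_k(t)-\mathrm{sgn}\,t|\le C(1+k|t|)^{-3}$. It is obtained by writing $t=T\cos u$ and convolving in $u$ with the Jackson kernel.

(c) The function $g_N(t)=\sin(N\arccos t)$ is orthogonal in $L^2[-1,1]$ to polynomials of degree at most $N-2$. This follows from the substitution $t=\cos u$.

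Since $\omega(k,0)$ is bounded and nonincreasing in $k$, it suffices to prove the following lemmas for large $k$. In the upper bounds, $P$ and $Q$ are as in the definition of $\omega(k,z)$, and

$$\delta=\|\beta_Q-\beta_P\|,\qquad v=(\beta_Q-\beta_P)/\delta,\qquad t_P=X^T\beta_P,\qquad t_Q=X^T\beta_Q.$$

**Lemma 3.** *For quantile regression, $\omega(k,0)\ge c/k$ and $\omega(k,z)\le C/k+C^kz$.*

*Proof.* Let $h=X^Tv\,(\tau-1\{y\le t_P\})$. Then $\mathbb E_Ph=0$, and the lower bound on the conditional density gives $\mathbb E_Qh\ge c\delta$. Replace the indicator by $\{1-s_k(y-t_P)\}/2$. Since $y-t_P$ has a bounded density under both distributions, each expectation changes by at most $C/k$. The upper bound now follows from (a).

For the lower bound, let $(y,x)$ be uniform on the cube under $P$. The $\tau$-quantile of $y$ is $y_0=2\tau-1$, which we write as $\cos u_0$. Let $G(t)=\int_{-1}^tg_N$. Integration by parts gives

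$$G(y_0)=N^{-1}\cos(Nu_0)\sin u_0+O(N^{-2}).$$

Because $\sin u_0\le|\cos Nu_0|+|\cos(N+1)u_0|$, some $N\in\{k+2,k+3\}$ has $|G(y_0)|\ge c/k$. Put $\delta=|G(y_0)|/4$.

Under $Q$, let $x$ be uniform and let $y$ have conditional density

$$\tfrac12\{1+w(x)g_N(y)\},\qquad w(x)=-\frac{\delta x_1}{G(y_0+\delta x_1)}.$$

As $|G'|\le1$, we have $|w|\le1/3$. The conditional $\tau$-quantile is $y_0+\delta x_1$. By (c), the moments up to order $k$ agree with those of $P$. ∎

**Lemma 4.** *For the maximum score model, $\omega(k,0)\ge c/k$ and $\omega(k,z)\le C/k+C^k\sqrt z$.*

*Proof.* Let $V$ be the volume of $\{t_Pt_Q<0\}$ in the cube. We first show that $V\ge c\delta$. The integral of $\mathrm{sgn}(X^T\beta)$ over the unit ball depends only on the intercept, and its derivative is at least $c$. The integral of $x\,\mathrm{sgn}(X^T\beta)$ is the unit slope vector times a scalar that is at least $c$. Both integrals change by at most $2V$ between $\beta_P$ and $\beta_Q$. Hence $\delta\le CV$.

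Let $h=(2y-1)(\mathrm{sgn}\,t_P-\mathrm{sgn}\,t_Q)$. Since $t_P$ and $t_Q$ have bounded densities, $\mathbb E_Ph\ge cV^2\ge c\delta^2$, while $\mathbb E_Qh\le0$. Replace both signs by $s_k$. Under either distribution, $|\mathbb E(2y-1\mid x)|\le C(\min\{|t_P|,|t_Q|\}+\delta)$. By (b), each expectation therefore changes by at most $C(k^{-2}+\delta/k)$. By (a), $\delta^2\le C(k^{-2}+\delta/k)+C^kz$, which gives the upper bound.

For the lower bound, let $x$ be uniform and let $N\in\{k+2,k+3\}$ be odd. Set $\mathbb E(2y-1\mid x)$ equal to $x_1/2$ under $P$, and to

$$u(x_1)=x_1/2+g_N(x_1)/(8N)$$

under $Q$. On $[-1/2,1/2]$ we have $u'\in[1/4,3/4]$, and $|u(0)|=1/(8N)$. So $u$ has a root $x_0$ with $1/(6N)\le|x_0|\le1/(2N)$. The ratio $u(x_1)/(x_1-x_0)$ lies between positive absolute constants on $[-1,1]$. Thus $Q$ is in the model, with intercept $-x_0$. The moments agree by (c). ∎

**Lemma 5.** *For logit, $\omega(k,0)\ge c^kk^{-2k}$ and $\omega(k,z)\le C^k(k^{-2k}+z)$.*

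*Proof.* The upper bound uses the Padé approximation of the exponential. For $j=k-2$, let

$$a(t)=\frac1{(2j)!}\int_0^\infty u^j(u-t)^je^{-u}du=\sum_{i=0}^j\frac{(-t)^i}{i!}\prod_{l<i}\frac{j-l}{2j-l}.$$

The series shows that $a(t)\to e^{-t/2}$ uniformly on bounded sets as $j\to\infty$. Substituting $u=w+t$ in the integral gives, on bounded sets,

$$|e^ta(t)-a(-t)|=\frac1{(2j)!}\Big|\int_{-t}^0w^j(w+t)^je^{-w}dw\Big|\le C^kk^{-2k}.$$

Let $h=X^Tv\,\{y\,a(t_P)-(1-y)\,a(-t_P)\}$, a bounded polynomial of degree at most $k$. In a logit model with index $t$,

$$\mathbb E(h\mid x)=X^Tv\,\{1-\Lambda(t)\}\,a(t_P)\,(e^t-e^{t_P})+O(C^kk^{-2k}).$$

Hence $\mathbb E_Qh-\mathbb E_Ph\ge c\delta-C^kk^{-2k}$, and (a) gives the upper bound.

For the lower bound, let all regressors but one be uniform and independent of the rest, so that we may take $x$ scalar. Under $P$, let $(y,x)$ have density $c_0e^{yx}$, where $c_0$ is the normalizing constant. Under $Q$, let it have density $c_0\{1+g(x)\}e^{(1+\delta)yx}$, where $0<\delta\le1$. These are logit models with slopes $1$ and $1+\delta$. It suffices to find $g$ with $|g|\le1/2$ such that, for $0\le i\le k$,

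$$\int_{-1}^1x^ig\,dx=0,\qquad\int_{-1}^1x^ig\,e^{(1+\delta)x}dx=\int_{-1}^1x^i\big(e^x-e^{(1+\delta)x}\big)dx.\tag{11}$$

Define

$$\gamma(x)=(1-x^2)^{2k+2},\qquad\hat\gamma(u)=\int_{-1}^1e^{ux}\gamma\,dx,\qquad\Phi(u)=\int_{-1}^1e^{ux}(e^{-\delta x}-1)\,dx.$$

Let $R_1$ be the Taylor polynomial of degree $k$ of $\Phi(u)/\{u^{k+1}\hat\gamma(u)\}$ at $u=1+\delta$. Put $R(u)=u^{k+1}R_1(u)$ and $g=R(-d/dx)\gamma$.

Integration by parts gives $\int e^{ux}g\,dx=R(u)\hat\gamma(u)$. This function has a zero of order $k+1$ at the origin, and its derivatives up to order $k$ at $1+\delta$ equal those of $\Phi$. These are exactly the conditions (11).

On the complex disc $|u-1-\delta|\le1/2$ we have $|u|\ge1/2$, $|\Phi|\le C\delta$ and $\mathrm{Re}\,\hat\gamma\ge c/\sqrt k$. By Cauchy's estimates, the coefficients of $R$ are at most $C^k\delta$. The derivatives of $\gamma$ up to order $2k+1$ are at most $4^{k+1}(4k+4)^{2k+1}$. Hence $|g|\le C^kk^{2k}\delta$, and we may take $\delta=C^{-k}k^{-2k}/2$. ∎

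*Proof of Theorem 4.* Insert Lemmas 3 to 5 into Theorem 3. Since $k_n\log k_n=o(\log n)$ and $k_n=o(\log n)$, the terms involving $z=n^{-\eta/3}$ are negligible. For (i), and for (ii) with $k_n$ bounded, take $\eta=1/2$. For (ii) with $k_n\to\infty$, let $\eta$ decrease to zero after taking limits in $n$. ∎

*Proof of Corollary 1.* Fix $k>1/a$. Lemmas 3 to 5 provide fixed $P$ and $Q$ with different $\beta$ and equal moments up to order $k+2$. Condition as in Section A.4. Theorem 1 bounds the squared distance by $n(Ck^2n^{-a})^k\to0$. ∎

### A.6 Proof of Theorem 5

The Poincaré inequality implies that all moments are finite. By truncation, the identity in Assumption 3(ii) extends to smooth functions that, with their gradients, grow at most polynomially. Recall that $N_1=\mathbf 1^TH\mathbf 1$. The next lemma identifies the score of the sketch.

**Lemma 6.** *Let Assumption 3(i)–(ii) hold, with mean zero and covariance $I_d$. Let $\Pi$ be nonrandom with $\ell\le1/15$. For every $g\in L^2(P)$ with mean zero,*

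$$\Big\|\mathbb E\Big[\sum_ig(W_i)\,\Big|\,Y\Big]-m^{1/2}T_n(g)\Big\|_2\le C\{\ell(m+N_1)\}^{1/2}\|g\|_2.$$

*The constant depends only on $d$, the Poincaré constant and $\|\rho\|_2$.*

*Proof.* Take $\|g\|_2=1$, so that $a=a_g$ and $B=B_g$ are bounded by $C$. By duality, it suffices to test the difference against $f=F(Y)$, with $F$ smooth and compactly supported and $\|f\|_2\le1$.

*Step 1: reduction to two derivatives.* Let $\phi(w)=\sum_i\mathbb E(f\mid W_i=w)$, so that $\mathbb E[f\sum_ig(W_i)]=\mathbb E(g\phi)$. Let

$$q(w)=\mathbb E\phi+\langle\mathbb E\nabla\phi,w\rangle+\tfrac12\langle\mathbb E\nabla^2\phi,ww^T-I_d\rangle.$$

The derivatives of $\phi-q$ of orders zero, one and two have mean zero. Three applications of the Poincaré inequality give $\|\phi-q\|_2\le C\|\nabla^3\phi\|_2$. Moreover,

$$\nabla^3\phi(w)=\langle M_3,\mathbb E\nabla^3F(Y)\rangle+\sum_i(\partial_i^3f)_{\{i\}}(w).$$

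For the first term, $\|M_3\|^2\le m\ell$ by (3), and $\|\mathbb E\nabla^3F\|=\|\mathbb E\nabla^3f\|\le C$ by Lemma 1. By (4), the $i$-th term of the sum has norm at most $\ell_i^{3/2}\|(\nabla^3f)_{\{i\}}\|_2$. By the Cauchy–Schwarz inequality and Lemma 1, the sum has norm at most $C(\sum_i\ell_i^3)^{1/2}$. Hence $\|\nabla^3\phi\|_2\le C\sqrt{m\ell}$.

Since the derivatives of $f$ are unchanged by $H$, we obtain

$$\mathbb E(g\phi)=\sum_i(H\mathbf 1)_i\langle a,\mathbb E\partial_if\rangle+\tfrac12\sum_{i,j}H_{ij}\langle B,\mathbb E\partial_i\partial_jf\rangle+O(\sqrt{m\ell}).\tag{12}$$

The terms with $i=j$ total at most $C(\sum_i\ell_i^2)^{1/2}\|\mathbb E\nabla^2f\|\le C\sqrt{m\ell}$, and we drop them.

*Step 2: Gaussian integration by parts holds approximately.* Write $\rho_i=\rho(W_i)$. For $i\ne j$,

$$\mathbb E\partial_if=\mathbb E[\rho_if_{\{i\}}],\qquad\mathbb E\partial_i\partial_jf=\mathbb E[\rho_i\rho_j^Tf_{\{i,j\}}].$$

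The function $\rho(w)-w$ is orthogonal to affine functions. So the Poincaré inequality gives, for smooth $u$,

$$\|\mathbb E[(\rho_i-W_i)u(W_i)]\|\le C\|\nabla u-\mathbb E\nabla u\|_2.$$

Apply this to $f_S$ as a function of $W_i$, for $i\in S$, noting that $(I-\mathbb E_i)\partial_if_S=(\partial_if)_S$. Replacing $\rho_i$ by $W_i$ in either expectation thus costs at most $C\|(\partial_if)_S\|_2$. By (4), this is at most $C\sqrt\ell\,\|(\nabla f)_S\|_2$.

The squared coefficients in (12) sum to $\|H\mathbf 1\|^2=N_1$ and $\|H\|^2=m$. Lemma 1 gives $\sum_{|S|\le2}\|(\nabla f)_S\|_2^2\le C$. By the Cauchy–Schwarz inequality, all the replacements together cost at most $C\{\ell(m+N_1)\}^{1/2}$. Up to this error, (12) equals

$$\mathbb E\Big[f\Big\{\sum_i(H\mathbf 1)_i\,a^TW_i+\tfrac12\sum_{i\ne j}H_{ij}W_i^TBW_j\Big\}\Big].$$

The expression in braces differs from $m^{1/2}T_n(g)$ by $\frac12\sum_i\ell_i(W_i^TBW_i-\mathrm{tr}B)$, whose norm is at most $C\sqrt{m\ell}$. ∎

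*Proof of Theorem 5.* By (8), $N_1/m\to_p1$. Conditioning on $\Pi$ and passing to subsequences, we may take $\Pi$ nonrandom with $\ell\to0$ and $N_1/m\to1$.

For $t\in[0,1]$, let $dP_t=(1+tm^{-1/2}g_n)\,dP$. The density ratio tends to one uniformly and has a bounded gradient. So these distributions satisfy Assumption 3(i)–(ii) with common constants. Their means and covariances satisfy, uniformly in $t$,

$$m^{1/2}\dot\mu_t\to a_g,\qquad m^{1/2}\dot\Sigma_t\to B_g,\qquad\mu_0=0,\qquad\Sigma_0=I_d.$$

Let $S_t$ be the score of $Y$ with respect to $t$, which is the conditional expectation of the full-sample score. Let $\bar W=W-\mathbf 1\mu_t^T$. Under $P_t$, both $\bar W^TH\mathbf 1$ and $\bar W^TH\bar W-m\Sigma_t$ have $L^2$ norm $O(\sqrt m)$, by (3). Lemma 6, applied to the standardized $P_t$, therefore gives

$$S_t=m^{-1/2}\Big\{a_g^T\bar W^TH\mathbf 1+\tfrac12\langle B_g,\bar W^TH\bar W-m\Sigma_t\rangle\Big\}+o(1).$$

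Here and in (13), the error is in $L^2(P_t^n)$ and is uniform in $t$. Now

$$W^TH\mathbf 1=\bar W^TH\mathbf 1+N_1\mu_t,$$

and $W^THW-\bar W^TH\bar W$ is bounded in $L^2$. Writing $T=T_n(g)$ and $\sigma^2=\|g\|_*^2$, we conclude that

$$S_t=T-t\sigma^2+o(1),\qquad\sup_t\mathbb E_tT^2=O(1).\tag{13}$$

Fix $M$, and let $G(Y)$ be bounded by one and vanish when $|T|>M$. Then

$$\frac d{dt}\mathbb E_t\big[G\,e^{-tT+t^2\sigma^2/2}\big]=\mathbb E_t\big[G\,e^{-tT+t^2\sigma^2/2}(S_t-T+t\sigma^2)\big]=o(1),$$

uniformly in $t$ and $G$. Let $\mathcal L_t$ be the likelihood ratio of $Y$ for $P_t$ against $P$. Integrating in $t$ and taking the supremum over $G$ gives

$$\mathbb E\Big[\big|\mathcal L_t-e^{tT-t^2\sigma^2/2}\big|\,1\{|T|\le M\}\Big]\to0.\tag{14}$$

Since $T$ is tight, the case $t=1$ is the stated expansion.

Finally, suppose that $T\to_dT_\infty$ under $P$ along a subsequence. By (13), $\mathbb E[\mathcal L_t1\{|T|\le M\}]$ lies in $[1-C/M^2,1]$. Letting $n\to\infty$ and then $M\to\infty$ in (14) gives $\mathbb Ee^{tT_\infty}=e^{t^2\sigma^2/2}$ for $t\in[0,1]$. A Laplace transform on an interval determines the distribution, so $T_\infty\sim N(0,\sigma^2)$. ∎

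### A.7 Proofs of Corollaries 2 and 3

Since $T_n(g)$ is linear in $g$, Theorem 5 gives local asymptotic normality on every finite-dimensional subspace of $\mathcal G$. We use the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) in the following form. Suppose that a family indexed by $h\in\mathbb R^p$ is locally asymptotically normal with nonsingular information $\mathcal I$, and that the scaled parameter converges to $Dh$ for a matrix $D$. Then the limit distribution of every regular estimator is a convolution of $N(0,D\mathcal I^{-1}D^T)$ with some distribution.

The set $\mathcal G$ is dense among the mean-zero functions in $L^2(P)$, and $P$ has a density. So $g\mapsto(a_g,B_g)$ maps $\mathcal G$ onto all pairs of a vector and a symmetric matrix. For a centered quadratic

$$\psi(w)=u^Tw+w^T\Theta w-\mathrm{tr}\,\Theta,\qquad\Theta=\Theta^T,$$

choose $g_\psi\in\mathcal G$, linearly in $\psi$, with $(a_g,B_g)=(u,2\Theta)$. For another such quadratic $\psi'$,

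$$\mathbb E(g_\psi\psi')=u^Tu'+2\langle\Theta,\Theta'\rangle=\mathrm{Cov}_N(\psi,\psi'),\qquad\|g_\psi\|_*^2=\mathrm{Var}_N\,\psi,\tag{15}$$

where the subscript $N$ refers to the standard normal distribution.

*Proof of Corollary 2.* If $\psi$ is a nonzero quadratic, apply the convolution theorem to the multiples of $g_\psi$. By (15), $D=\mathcal I=v$. The case $\psi=0$ is trivial.

Suppose that $\psi$ is not quadratic. Then some $g\in\mathcal G$ has $a_g=0$, $B_g=0$ and $\mathbb E(g\psi)\ne0$. Otherwise $\mathbb E(g\psi)$ would be a linear function of $(a_g,B_g)$, and $\psi$ would be quadratic by density. For this $g$, the likelihood ratio tends to one in probability by Theorem 5. The limits of $m^{1/2}\{\hat\theta-\theta(P)\}$ under $P$ and of $m^{1/2}\{\hat\theta-\theta(P_n)\}$ under $P_n$ then differ by the shift $\mathbb E(g\psi)$. This contradicts regularity. ∎

*Proof of Corollary 3.* Let $\Gamma=\mathbb E(Z_iX_i^T)$ and $\Omega=\mathbb E(e_i^2)\mathbb E(Z_iZ_i^T)$, so that $V_0^{-1}=\Gamma^T\Omega^{-1}\Gamma$. The entries of $Z_ie_i$ are centered quadratics. Under the normal distribution $e_i$ is independent of $Z_i$, so $\mathrm{Var}_N(Z_ie_i)=\Omega$.

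For $h\in\mathbb R^p$, let $g_h=g_\psi$ with $\psi=h^T\Gamma^T\Omega^{-1}Z_ie_i$. By (15),

$$\mathbb E(g_hZ_ie_i)=\Gamma h,\qquad\|g_h\|_*^2=h^TV_0^{-1}h.$$

The distribution $(1+m^{-1/2}g_n)\,dP$ satisfies the moment condition at $\beta_0+m^{-1/2}h$ exactly when

$$\mathbb E\big[g_nZ_i(e_i-m^{-1/2}X_i^Th)\big]=\Gamma h.$$

Seek $g_n$ in the span of the functions $g_\psi$ associated with the entries of $Z_ie_i$. The condition is then a square linear system whose matrix tends to $\Omega$, so it has a solution $g_n\to g_h$. The convolution theorem, with $D=I_p$ and $\mathcal I=V_0^{-1}$, gives the bound.

It remains to show attainment. Since $\mathbb Ee_i=0$, the entries of $Z_ie_i$ have no constant term as polynomials in $W_i$. Hence

$$T_n(g_h)=h^T\Gamma^T\Omega^{-1}m^{-1/2}Z^THe.$$

Also $N_1/m\to_p1$, $W^TH\mathbf 1/m\to_p0$ and $W^THW/m\to_pI_d$. Therefore $Z^THX/m\to_p\Gamma$ and $Z^THZ/m\to_p\mathbb E(Z_iZ_i^T)$. The sketched 2SLS estimator $\tilde\beta$ thus satisfies

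$$m^{1/2}(\tilde\beta-\beta_0)=V_0\,\Gamma^T\Omega^{-1}m^{-1/2}Z^THe+o_p(1)\to_dN(0,V_0).$$

Its asymptotic covariance with $T_n(g)$ is $V_0\Gamma^T\Omega^{-1}\mathbb E(gZ_ie_i)$. Along any sequence $P_n$ in the model with local parameter $h$, we have $\mathbb E(gZ_ie_i)=\Gamma h$, so this covariance equals $h$. Le Cam's third lemma then gives regularity. ∎
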